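# On the Cost of the Sparse and Symmetric Least-Change Update With Several Secant Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steihaug showed that the sparse and symmetric least-change update for one secant equation is cheap to approximate, whatever the step. We determine how far this extends to a fixed number $p$ of consistent secant equations. One equation has nearly linear expected cost for every sparsity structure. Two equations are as hard as a general sparse linear system, even with four entries in a row and relative accuracy $1/2$. On the five-point structure of order $n$ they are at least as hard as a dense system of order proportional to $\sqrt n$. For steps of full local rank and at most $m$ entries in a row, the cost is nearly linear if $p=1$ or $m\le p+1$, and the problem is hard otherwise. For structures given as unions of dense elements, with each variable in at most $r$ elements, the cost is nearly linear if $p=1$, $r=1$ or $p=r=2$, and the problem is hard otherwise. Costs are counted in arithmetic operations, and the lower bounds are reductions.

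**1. Introduction.** Suppose that we wish to minimize a smooth function $f:\mathbf R^n\to\mathbf R$, where $n$ is large. One iteration of a quasi-Newton method has the following form:

(1.1)
> Given $x$ and $B$
> Solve $Bs=-\nabla f(x)$
> Set $x_+=x+s$ and $y=\nabla f(x_+)-\nabla f(x)$
> Choose $B_+$ with $B_+s=y$.

Let $K$ be a symmetric set of index pairs, containing the diagonal, outside which the Hessian of $f$ vanishes. We write $\mathcal S$ for the space of symmetric matrices that vanish outside $K$, and $m$ for a bound on the number of entries of $K$ in a row.

The update of Marwil [12] and Toint [19] is the matrix in $\mathcal S$ that satisfies $B_+s=y$ and is nearest to $B\in\mathcal S$ in the Frobenius norm. It is obtained from a linear system whose matrix $G$ depends on $s$. Steihaug [18] proved that

$$\frac2m(u,Du)\le(u,Gu)\le2(u,Du),\qquad D=\operatorname{diag}\Big(\sum_{j:(i,j)\in K}s_j^2\Big). \tag{1.2}$$

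Preconditioned conjugate gradients therefore reach relative accuracy $\varepsilon$ in $O(\sqrt m\,|K|\log(1/\varepsilon))$ operations, for every $s$.

One step says little about the Hessian, so it is natural to retain several. Schnabel [15] studied updates with multiple secant equations. Fletcher, Grothey and Leyffer [5] and Fowkes, Gould and Scott [6] fit sparse symmetric matrices to several steps by solving large least-squares problems. We know of no bound like (1.2) for such updates, and we ask whether they can be made equally cheap.

Let the columns of $S,Y\in\mathbf R^{n\times p}$ be $p$ steps and the corresponding gradient differences, and put $R=Y-BS$. The least-change correction $\bar E=B_+-B$ solves

$$\min\{\|E\|_F:\ E\in\mathcal S,\ ES=R\}. \tag{1.3}$$

Unless otherwise stated, we assume that the equations are consistent. This holds if $p=1$ or if $f$ is quadratic. A matrix $E\in\mathcal S$ is *$\varepsilon$-accurate* if $\|E-\bar E\|_F\le\varepsilon\|\bar E\|_F$.

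We fix $p$ and count operations in exact arithmetic. A class of problems (1.3) is *easy* if, for some constant $c$ and all $0<\varepsilon\le1/2$, an $\varepsilon$-accurate correction can be found in an expected number $O(|K|\log^c|K|\,\log(1/\varepsilon))$ of operations.

Our standard of difficulty is the general linear system. Let $A$ be an integer matrix with at most $N$ nonzero entries and no zero row or column, let $b$ be an integer vector, and let all their entries be bounded by $\Lambda\ge2$ in absolute value. Given that $Az=b$ has a solution with $\|z\|_\infty\le\Lambda$, the task is to

$$\text{find } z \text{ with }\|Az-b\|_\infty\le1/\Lambda . \tag{1.4}$$

Only $\log\Lambda$ will enter our operation counts. No method of nearly linear cost is known for (1.4); see [10], [14]. We call a class of problems (1.3) *hard* if it has the following property. Any algorithm that finds $1/2$-accurate corrections in the class, using $T(k)$ operations when $|K|\le k$, yields an algorithm for (1.4) using

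$$O\big((T(cN)+N)\log(N\Lambda)\big) \tag{1.5}$$

operations, where $c$ is a constant.

We measure sparsity in two ways. The first is by $m$. Let $S_{(i)}$ consist of the rows $j$ of $S$ with $(i,j)\in K$. The steps have *full local rank* if every $S_{(i)}$ has full rank. The second measure comes from partially separable functions [8]. A list of index sets $C$, called *elements*, is an *$r$-cover* if $K$ is the union of the sets $C\times C$ and each index lies in at most $r$ elements.

THEOREM 1.1. *For consistent problems* (1.3) *the following statements hold.*

(a) *The class of all problems with $p=1$ is easy.*

(b) *Let $p\ge2$. The class with full local rank and at most $m$ entries in a row is easy if $m\le p+1$, and hard if $m\ge p+2$.*

(c) *Let $p\ge2$. The class with a given $r$-cover is easy if $r=1$ or $p=r=2$, and hard in all other cases.*

(d) *Let $p=2$. Suppose that $1/2$-accurate corrections for the five-point structure on square grids can be found in $T(k)$ operations when $|K|\le k$. Then* (1.4) *can be solved for every dense $d$ by $d$ matrix in $O((T(cd^2)+d^2)\log(d\Lambda))$ operations.*

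Thus an analogue of (1.2) for two steps, with any preconditioner that is cheap to form and apply, would solve all sparse linear systems at nearly linear cost. For the five-point structure, nested dissection [7] gives the update in $O(n^{3/2})$ operations. By (d), any smaller exponent gives a dense solver that is asymptotically faster than Gaussian elimination. An exponent below half that of matrix multiplication would solve dense systems faster than matrices can be multiplied; compare [11].

The closest earlier work is that of Kyng and Zhang [10], who reduced general linear systems to two-commodity Laplacians and to two-dimensional trusses. Like them, we use the idea of Itai [9] that flows with prescribed ratios can express linear equations. The solutions of $ES=0$ are, in homogeneous coordinates, the stress matrices [3] of a truss in dimension $p-1$. Our result for $p=3$ is therefore a relative of theirs, with a sharp bound on the row length added. The main case $p=2$ is different. One-dimensional trusses are easy, and we shall see that *some* matrix satisfying two secant equations can be found at linear cost. The difficulty lies in keeping the change small.

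Section 2 contains eigenvalue bounds that hold for all steps. The easy cases are treated in Section 3 and the hard cases in Section 4.

**2. Basic Properties of the Multiple Secant Update.** We write $(\cdot,\cdot)$ for the trace inner product, and $s_i,u_i,R_i\in\mathbf R^p$ for the rows of $S,U,R$, regarded as column vectors. Let $Z$ set the entries outside $K$ to zero. For $U\in\mathbf R^{n\times p}$ put

$$E(U)=Z(US^T+SU^T),\qquad GU=E(U)S,\qquad q(U)=\tfrac12(U,GU)-(R,U).$$

The first lemma is the form for $p$ steps of known facts [4], [18].

LEMMA 2.1. *The operator $G$ is symmetric and positive semidefinite. The correction $\bar E$ is the only solution of $ES=R$ of the form $E(U)$. If $\bar E=E(\bar U)$, then*

$$\|E(U)-\bar E\|_F^2=2(U-\bar U,G(U-\bar U))=\|\bar E\|_F^2+4q(U). \tag{2.1}$$

*Proof.* For $F\in\mathcal S$ we have $(E(U),F)=2(U,FS)$. Hence the matrices $E(U)$ form the orthogonal complement in $\mathcal S$ of $\{F:FS=0\}$, which characterizes $\bar E$. Taking $F=E(V)$ gives $(E(U),E(V))=2(U,GV)$. Taking $F=\bar E$ gives $(E(U),\bar E)=2(U,R)$. The other assertions follow from these two identities. Q.E.D.

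In particular, (1.3) amounts to the linear system $GU=R$, which has $O(|K|)$ nonzero coefficients. A crude solver can be improved by iterative refinement.

LEMMA 2.2. *Fix $K$ and $S$, and let $0<\theta<1$. Suppose that a procedure returns a $\theta$-accurate correction for every consistent $R$. Then $k$ calls and $O(k|K|)$ further operations give $E\in\mathcal S$ with*

$$\|ES-R\|_F\le\theta^k\|S\|_2\|\bar E\|_F,\qquad \|E\|_F\le\frac{1+\theta}{1-\theta}\|\bar E\|_F .$$

*If the procedure returns matrices of the form $E(U)$, then $E$ is $\theta^k$-accurate.*

*Proof.* Put $R^0=R$. Let $\bar E^j$ and $E^j$ be the exact and the computed correction for $R^j$, and put $R^{j+1}=R^j-E^jS=(\bar E^j-E^j)S$. This right-hand side is consistent, and

$$\|\bar E^{j+1}\|_F\le\theta\|\bar E^j\|_F,\qquad\|E^j\|_F\le(1+\theta)\|\bar E^j\|_F .$$

The two bounds follow for $E=E^0+\dots+E^{k-1}$. Under the last hypothesis, Lemma 2.1 gives $\bar E^{j+1}=\bar E^j-E^j$, so that $\bar E-E=\bar E^k$. Q.E.D.

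If $\Omega$ is a skew-symmetric $p$ by $p$ matrix, then $E(S\Omega)=0$. These null vectors are absent when $p=1$. We build them into a preconditioner by allowing one $\Omega$ for each element. With a subscript $C$ selecting the rows in $C$, define the quadratic form

$$P(U)=\sum_C\ \min_{\Omega_C^T=-\Omega_C}\big\|(U_C-S_C\Omega_C)S_C^T\big\|_F^2 . \tag{2.2}$$

THEOREM 2.3. *For every $r$-cover and all $S,U\in\mathbf R^{n\times p}$,*

$$\frac1rP(U)\le(U,GU)\le2P(U). \tag{2.3}$$

*Proof.* Fix $C$ and let $X=(U_C-S_C\Omega_C)S_C^T$, with a minimizing $\Omega_C$. The principal submatrix of $E(U)$ on $C$ is $E_C=X+X^T$.

By minimality, $X$ is orthogonal to $S_C\Omega S_C^T$ for every skew-symmetric $\Omega$, so $S_C^TXS_C$ is symmetric. Let $\Pi=S_CS_C^+$ be the orthogonal projector onto the range of $S_C$. Then $\Pi X\Pi$ is symmetric. Since $X=X\Pi$, we have $\operatorname{tr}X^2=\operatorname{tr}(\Pi X\Pi)^2\ge0$. From $\|E_C\|_F^2=2\|X\|_F^2+2\operatorname{tr}X^2$ we obtain

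$$2\|X\|_F^2\le\|E_C\|_F^2\le4\|X\|_F^2 .$$

Each entry of $K$ belongs to at least one and at most $r$ of the sets $C\times C$. Hence

$$\|E(U)\|_F^2\le\sum_C\|E_C\|_F^2\le r\|E(U)\|_F^2 .$$

Since $\|E(U)\|_F^2=2(U,GU)$, we have (2.3). Q.E.D.

For $p=1$ the form $P$ is diagonal, and the condition number is at most $2r$ however large the elements are. For $p>1$ we shall solve the preconditioning problem only approximately.

LEMMA 2.4. *Let $P$ be any quadratic form with $\gamma P(V)\le(V,GV)\le2P(V)$ for all $V$, where $0<\gamma\le1$. Then $h(V)=\frac12P(V)-(R,V)$ is bounded below. If $h(U)\le\frac34\min h$, then $E(U/2)$ is $(1-3\gamma/8)^{1/2}$-accurate.*

*Proof.* The upper bound gives $q(V/2)\le h(V)/2$, so $h$ is bounded below. The lower bound gives $h(\gamma\bar U)\le\gamma q(\bar U)$. Thus $q(U/2)\le\frac38\gamma\,q(\bar U)$. Now use (2.1), which also shows that $4q(\bar U)=-\|\bar E\|_F^2$. Q.E.D.

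**3. Upper Bounds.** We use the following theorem of Spielman and Teng [17]. Let $M$ be symmetric and weakly diagonally dominant, with nonnegative diagonal and $k$ nonzero entries, and let $M\bar v=w$. Given $M$ and $w$, a randomized algorithm finds $v$ with

$$(v-\bar v,M(v-\bar v))\le\varepsilon^2(\bar v,M\bar v) \tag{3.1}$$

in expected time $O(k\log^ck\,\log(1/\varepsilon))$. In particular, this applies to the Laplacian of a graph with nonnegative weights.

The first result consists of two simple observations. The scaling in its proof is familiar for matrices of factor width two [1], and the dense formula is classical [15].

THEOREM 3.1. *The problems with $p=1$ are easy, and so are those with a $1$-cover.*

*Proof.* For $p=1$ we have $G=D+Z(ss^T)$. An index with $s_i=0$ is uncoupled from the others, and its equation is solved directly. On the remaining indices substitute $u_i=s_iv_i$. The quadratic form in $v$ has off-diagonal entries $s_i^2s_j^2$ for $(i,j)\in K$, and diagonal entries

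$$2s_i^4+\sum_{j\ne i,\ (i,j)\in K}s_i^2s_j^2 .$$

It is diagonally dominant, so (3.1) and (2.1) give an $\varepsilon$-accurate correction.

For a $1$-cover the problem separates into dense blocks. On a block $C$ put $X=R_CS_C^+$ and $\Pi=S_CS_C^+$. If $F$ is any symmetric solution of $FS_C=R_C$, then

$$X+X^T-\Pi X=F-(I-\Pi)F(I-\Pi).$$

This is a symmetric solution of norm at most $\|F\|_F$, so it is the least-change solution. It is formed in $O(|C|^2)$ operations. Q.E.D.

THEOREM 3.2. *If the steps have full local rank and $m\le p+1$, then $\bar E$ can be computed in $O(|K|)$ operations.*

*Proof.* The equations for row $i$ of $E$ have the matrix $S_{(i)}^T$, whose null space has dimension at most one. Their general solution is therefore $E_{ij}=e_{ij}+\tau_iw_{ij}$, with one scalar $\tau_i$. Symmetry requires

$$e_{ij}+\tau_iw_{ij}=e_{ji}+\tau_jw_{ji},\qquad(i,j)\in K,\ i\ne j. \tag{3.2}$$

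Join $i$ and $j$ when $w_{ij}w_{ji}\ne0$. In each component of this graph, a spanning tree expresses every $\tau_i$ as an affine function of one parameter. Every remaining equation (3.2) involves at most one of these parameters. By consistency, it either fixes that parameter or holds identically. Finally, $\|E\|_F^2$ is a sum of quadratics in the separate parameters, which we minimize over those left free. Q.E.D.

We now take $p=2$. For $v,w\in\mathbf R^2$ write $[v,w]=\det(v,w)$. Let $t_i$ be $s_i$ turned through a right angle, so that $(t_i,w)=[s_i,w]$. The next theorem reduces the preconditioning problem to a graph Laplacian. Elementwise approximation and the rigid motions of elements have been used in a similar way for finite element matrices [2], [16].

THEOREM 3.3. *Let $p=2$.*

(a) *The problems with a given $2$-cover are easy.*

(b) *For each fixed $\chi$, the problems in which, for every $i$,*

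$$s_i\ne0\quad\text{and}\quad\sum_{j\ne i,\ (i,j)\in K}\|s_j\|^2\le\chi\|s_i\|^2$$

*are easy.*

*Proof.* (a) A skew-symmetric matrix of order two has one parameter. With $D_C=S_C^TS_C$, the form (2.2) is thus the minimum over scalars $\omega_C$ of

$$\Phi(U,\omega)=\sum_i\sum_{C\ni i}\big(u_i-\omega_Ct_i,\ D_C(u_i-\omega_Ct_i)\big).$$

If $i$ lies only in $C$, put $u_i=v_i+\omega_Ct_i$. Its contribution to $\Phi$ is $(v_i,D_Cv_i)$. If $i$ lies in $C$ and $C'$, put

$$w_i=(D_C+D_{C'})^+D_{C'}t_i,\qquad u_i=v_i+\omega_Ct_i-(\omega_C-\omega_{C'})w_i .$$

The matrices are semidefinite, so $(D_C+D_{C'})w_i=D_{C'}t_i$. The cross terms cancel, and the contribution of $i$ is

$$(v_i,(D_C+D_{C'})v_i)+\kappa_i(\omega_C-\omega_{C'})^2,$$

where $\kappa_i=(w_i,D_Cw_i)+(t_i-w_i,D_{C'}(t_i-w_i))\ge0$.

In the variables $(v,\omega)$, the minimization of $\frac12\Phi-(R,U)$ separates into problems of order two and one Laplacian problem with at most $n$ edges. Each is bounded below, by Theorem 2.3 and Lemma 2.4. Solve the small problems exactly, and solve the Laplacian problem by (3.1) with $\varepsilon=1/2$. The value obtained is at most $3/4$ times the nonpositive minimum. Since $P(U)\le\Phi(U,\omega)$, Lemma 2.4 applies with $\gamma=1/2$. By Lemma 2.2, $O(\log(1/\varepsilon))$ repetitions give accuracy $\varepsilon$.

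(b) Write $u_i=\lambda_is_i/\|s_i\|^2+\omega_it_i$. The diagonal entries of $E(U)$ are $2\lambda_i$. Its off-diagonal part is $X+X'$, where for $(i,j)\in K$, $i\ne j$,

$$X_{ij}=(\omega_i-\omega_j)[s_i,s_j],\qquad X'_{ij}=(s_i,s_j)\Big(\frac{\lambda_i}{\|s_i\|^2}+\frac{\lambda_j}{\|s_j\|^2}\Big).$$

The hypothesis gives $\|X'\|_F^2\le4\chi\|\lambda\|^2$. For $P(U)=\|X\|_F^2+4(1+\chi)\|\lambda\|^2$ it follows that

$$\|E(U)\|_F^2\le2P(U),\qquad P(U)\le(2+3\chi)\|E(U)\|_F^2 .$$

This $P$ is a Laplacian form in $\omega$ plus a diagonal form in $\lambda$. We finish as in (a), with $\gamma=1/(4+6\chi)$. Q.E.D.

If the size of the correction is disregarded, two equations present no difficulty for any structure.

THEOREM 3.4. *For $p=2$ and arbitrary $R$, we can decide in $O(|K|)$ operations whether $ES=R$ has a solution in $\mathcal S$, and find one if it does.*

*Proof.* If $s_i=0$, the equation for row $i$ involves only the entries $E_{ij}$ with $s_j\ne0$. These occur in no other equation, so the row is treated separately. If $s_i\ne0$, the equation for row $i$ can be met by a choice of $E_{ii}$ exactly when

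$$\sum_{j\ne i}E_{ij}[s_i,s_j]=[s_i,R_i].$$

The numbers $E_{ij}[s_i,s_j]$ form an arbitrary flow on the graph of pairs in $K$ with $[s_i,s_j]\ne0$. A flow with the prescribed outflows exists exactly when these sum to zero on each component. In that case one is found on a spanning forest. Q.E.D.

**4. Lower Bounds.** Theorem 3.3(b) shows where difficult problems with $p=2$ must be sought: some rows $s_i$ must be much shorter than their neighbors. At such an index, a diagonal entry of moderate size has almost no effect. The flow in the last proof must then satisfy a second condition, which fixes the ratios in which it divides.

A *network* is a graph of maximum degree three whose vertices are *junctions* and *gates*. Each junction $j$ has a supply $\beta_j$. Each gate has three edges, which carry nonzero integer coefficients $a_1,a_2,a_3$ of sum zero. A flow $\varphi_{ij}=-\varphi_{ji}$ is *admissible* if the total outflow from each junction is its supply, and the three outflows from each gate form a multiple of $(a_1,a_2,a_3)$.

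Throughout this section, $A$ and $b$ are as in (1.4) and $L=N\Lambda$.

LEMMA 4.1. *In $O(N)$ operations we can construct a network with $O(N)$ vertices, none isolated, and with coefficients and supplies $O(L)$. For each column $k$ of $A$ it has a marked directed edge $e_k$ between junctions and a number $Q_k>0$, and the following statements hold.*

(i) *The junctions have three colors. Adjacent junctions differ in color, and the neighbors of each gate are junctions of all three colors.*

(ii) *If $Az=b$, there is an admissible flow. If also $\|z\|_\infty\le\Lambda$, its values are $O(L^2)$.*

(iii) *For each row $i$ of $A$ there are potentials $\pi_j\in[-1,1]$ on the junctions with $\sum_j\pi_j\beta_j=b_i$. At a gate with neighbors $j_1,j_2,j_3$ they satisfy $\sum_la_l\pi_{j_l}=0$. They drop by $A_{ik}/Q_k$ along $e_k$, and they agree at the ends of every other edge between junctions.*

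*If $A$ is $d$ by $d$ and $N=d^2$, the network can be chosen as an induced subgraph of a square grid of side $O(d)$.*

*Proof.* Let $A$ have $d$ rows. Put $Q_{0k}=2L$, $Q_{ik}=Q_{i-1,k}+A_{ik}$ and $Q_k=Q_{dk}$. Then $L\le Q_{ik}\le3L$.

For row $i$ take a path of junctions, one for each nonzero entry in the row, and give one of them the supply $b_i$. Take one more path, the *ground*, with two junctions for each column, and give one of its junctions the supply $-\sum_ib_i$. All other supplies are zero.

For column $k$ run a path between its two ground junctions, passing through one gate for each nonzero $A_{ik}$ in order of increasing $i$. The third edge of this gate goes to the corresponding junction of row $i$. Its coefficients are $-Q_{i-1,k}$ on the backward edge, $-A_{ik}$ on the edge to the row, and $Q_{ik}$ on the forward edge.

Finally, divide every edge into four by new junctions, and let $e_k$ be the last edge of the path of column $k$. For (i), give the three neighbors of each gate different colors, and color the old junctions arbitrarily. No two of these vertices are adjacent. The remaining junctions have degree two and can be colored one at a time.

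For (ii), let column $k$ carry $Q_{0k}z_k$ at its start and $Q_{ik}z_k$ after the gate of row $i$. That gate draws $A_{ik}z_k$ from row $i$. In all, $b_i$ is drawn from row $i$, and the ground receives the net amount $\sum_ib_i$. The flow can therefore be completed along the row paths and the ground. Its values are $O(NL\Lambda)=O(L^2)$ when $\|z\|_\infty\le\Lambda$.

For (iii), put $\pi=1$ on row $i$ and $\pi=0$ on the other rows and the ground. Give the junctions between a row and a gate the value of that row. On column $k$ put $\pi=A_{ik}/Q_{lk}$ on the segment following the gate of row $l$ if $l\ge i$, and $\pi=0$ on the earlier segments. Substitution verifies the condition at each gate.

It remains to treat the grid. Before the final subdivision, draw row $i$ on the horizontal line at height $-3i$ and column $k$ on the vertical line at abscissa $3k$. The ground runs along the lines at heights $0$ and $-3d-3$, joined at abscissa $0$. Place the gate for $A_{ik}$ at $(3k,-3i+1)$, and join it through $(3k+1,-3i+1)$ to its row at $(3k+1,-3i)$. The only crossings are those of a row with a column.

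Enlarge the drawing by a factor ten, and replace each crossing by the block

$$\begin{matrix}j_1&-&g_1&-&j_2\\ |&&|&&|\\ g_2&-&j_3&-&g_3\end{matrix}$$

This is a linear version of the crossover used in planar circuits [13]. The row enters at $j_1$ and leaves at $g_3$. The column enters at $j_2$ and leaves at $g_2$. These four connections have the cyclic order west, north, east, south, so they can be drawn without crossings. Each $g_l$ is a gate with coefficient $-2$ on its edge to $j_3$ and coefficient $1$ on its other two edges.

Flows $\alpha$ on the row and $\alpha'$ on the column pass through the block if the multiples at $g_1,g_2,g_3$ are $-\alpha-\alpha'$, $\alpha'$ and $\alpha$. Potentials $\pi$ on the row and $\pi'$ on the column pass through unchanged if $j_3$ has potential $(\pi+\pi')/2$. Thus (ii) and (iii) are preserved.

Make all other lattice points on the paths junctions. The network is now a subgraph of a grid of side $O(d)$. Carry out the final subdivision by enlarging the drawing by a factor four. Two points of the resulting network are adjacent in the grid only if they are consecutive on a subdivided edge, so the subgraph is induced. Q.E.D.

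We attach a vector $\sigma\in\mathbf R^2$ to each vertex. Let

$$v^1=(1,0)^T,\qquad v^2=(0,1)^T,\qquad v^3=(-1,-1)^T .$$

Their sum is zero, and $[v^l,v^{l+1}]=1$ with indices modulo three. For a junction $j$ of color $l$, put $\sigma_j=v^l$ and $\sigma_j'=v^{l+1}$. For a gate $g$, number the coefficients by the colors of its neighbors and put $\sigma_g=(a_2,-a_1)^T$. Then $[\sigma_g,v^l]=a_l$ for $l=1,2,3$. In particular, $[\sigma_i,\sigma_j]$ is a nonzero integer on every edge.

For symmetric weights $W_{ij}$ on the edges, consider the conditions

$$\Big|\sum_iW_{ji}[\sigma_j,\sigma_i]-\beta_j\Big|\le\zeta\ \text{ at junctions } j,\qquad\Big\|\sum_jW_{gj}\sigma_j\Big\|\le\zeta\ \text{ at gates } g. \tag{4.1}$$

LEMMA 4.2. *If $Az=b$, then* (4.1) *has a solution with $\zeta=0$, whose entries are $O(L^2)$ when $\|z\|_\infty\le\Lambda$. Conversely, let $W$ satisfy* (4.1), *and put $\varphi_{ij}=W_{ij}[\sigma_i,\sigma_j]$ and $z_k=\varphi(e_k)/Q_k$. Then $\|Az-b\|_\infty=O(L^2\zeta)$.*

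*Proof.* For the first assertion, take an admissible flow and put $W_{ij}=\varphi_{ij}/[\sigma_i,\sigma_j]$. The three weights at a gate are equal, so (4.1) holds with $\zeta=0$.

For the converse, let $W_1,W_2,W_3$ be the weights at a gate. The second vector in (4.1) is $(W_1-W_3,W_2-W_3)^T$, so $|W_l-W_3|\le\zeta$. Take the potentials for row $i$ and sum over the edges:

$$\sum_j\pi_j\cdot(\text{outflow from } j)=\sum_kA_{ik}z_k-\sum_{\text{gates}}\ \sum_lW_la_l\pi_{j_l}.$$

The left side is $b_i+O(N\zeta)$. Each inner sum on the right equals $\sum_l(W_l-W_3)a_l\pi_{j_l}$, which is $O(L\zeta)$. There are $O(N)$ gates, and $N\le L$. Q.E.D.

THEOREM 4.3. *Let $p=2$. The class with full local rank and $m=4$ is hard, and so is the class with a $3$-cover. Statement* (d) *of Theorem* 1.1 *holds.*

*Moreover, for any fixed $\nu>0$,* (1.4) *reduces in $O(N)$ operations to finding one $E\in\mathcal S$ with $ES=R$ and $\|E\|_F\le n^\nu\|\bar E\|_F$, in a problem with $m=4$.*

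*Proof.* Let $K$ consist of the diagonal and the edges of the network. Then $m=4$, and the edges form a $3$-cover. For a parameter $0<\eta\le1/L$, put

$$s_j=\sigma_j,\quad R_j=\eta\beta_j\sigma_j'\ \text{ at junctions},\qquad s_g=\eta\sigma_g,\quad R_g=0\ \text{ at gates}.$$

Adjacent rows are independent, so the steps have full local rank. Given $E\in\mathcal S$, define $W_{ij}=E_{ij}/\eta$ on edges between junctions, and $W_{gj}=E_{gj}$ on edges at gates. Then

$$(ES)_j=E_{jj}\sigma_j+\eta\sum_iW_{ji}\sigma_i,\qquad(ES)_g=\eta E_{gg}\sigma_g+\sum_jW_{gj}\sigma_j . \tag{4.2}$$

Take first the weights of Lemma 4.2 with $\zeta=0$, and put $E_{gg}=0$. The gate equations hold. At a junction, the vector $\beta_j\sigma_j'-\sum_iW_{ji}\sigma_i$ is parallel to $\sigma_j$ and has length $O(L^3)$. Hence the junction equation holds for some $E_{jj}=O(L^2)$. The problem is therefore consistent, and

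$$\|\bar E\|_F=O(L^3)\quad\text{uniformly in }\eta. \tag{4.3}$$

Now let $E\in\mathcal S$ satisfy $\|E\|_F\le\Gamma$ and $\|ES-R\|_F\le\eta^2$, where $\Gamma\ge1$. Apply $[\sigma_j,\cdot]$ to the first formula in (4.2), and use $|E_{gg}|\le\Gamma$ in the second. This gives (4.1) with $\zeta=O(\eta\Gamma L)$. Lemma 4.2 then supplies $z$ with

$$\|Az-b\|_\infty=O(\eta\Gamma L^3). \tag{4.4}$$

Choose $\eta=1/(c_0L^7)$ with a sufficiently large integer constant $c_0$. By (4.3) and Lemma 2.2, $O(\log L)$ calls of a $1/2$-accurate procedure give such an $E$ with $\Gamma=O(L^3)$. By (4.4), this solves (1.4) at the cost (1.5). For the last assertion of the theorem we have $\Gamma=O(L^{3+\nu})$, and we take $\eta=1/(c_0L^{7+\lceil\nu\rceil})$ instead.

For the five-point structure, use the grid network with $N=d^2$, and put $s_i=R_i=0$ at the unused grid points. A solution on the network extends by zeros, so (4.3) remains true. The network is induced and the unused rows of $S$ vanish, so (4.2) remains true as well. The rest of the proof is unchanged. Q.E.D.

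The entries of $S$ in this proof are rational numbers of $O(\log L)$ bits. With a third secant equation, short rows are no longer needed, and it becomes difficult to find any solution at all.

THEOREM 4.4. *Let $p\ge3$. The class with full local rank and $m=p+2$ is hard, and so is the class with a $2$-cover. In either class, finding an exact solution of $Az=b$ reduces in $O(N)$ operations to finding any $E\in\mathcal S$ with $ES=R$.*

*Proof.* We construct problems with $|K|=O(N)$ and the following two properties.

1. There is a solution whose norm is bounded by a polynomial in $L$.
2. Any $E\in\mathcal S$ with $\|ES-R\|_F\le\zeta$ yields, in $O(N)$ operations, a vector $z$ with $\|Az-b\|_\infty=O(L^3\zeta)$.

Hardness then follows from Lemma 2.2, and the exact reduction is the case $\zeta=0$.

Let $p=3$. On the network put

$$s_j=(\sigma_j,0),\qquad R_j=(\beta_j\sigma_j',0),\qquad s_g=(\sigma_g,1),\qquad R_g=0 .$$

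Let $J(\xi_1,\xi_2,\xi_3)=(\xi_1,\xi_2,\xi_1+\xi_2-\xi_3)$, so that $J^2=I$. Add a second copy of the network, in which the copy $i^*$ of vertex $i$ has the rows $Js_i$ and $JR_i$. Join each junction $j$ to $j^*$. Then $m=5$.

The components of $\sigma_j$ have nonzero sum. Hence $s_j$ and $Js_j$ span the plane of vectors whose first two components are parallel to $\sigma_j$. A network neighbor of $j$ has its row outside this plane, so $S_{(j)}$ has rank three. The rank is also three at the gates and on the copy.

For property 1, put the exact weights $W$ on the edges of the first copy, and put $E_{gg}=0$. The gate equations hold. The remainder at a junction lies in the plane just described, and is removed by a choice of $E_{jj}$ and $E_{jj^*}$. Give the second copy the same entries. Its equations are the images under $J$ of those of the first.

For property 2, the third component of a gate equation gives $|E_{gg}|\le\zeta$. The entries of $E$ on the edges of the first copy therefore satisfy (4.1) with $O(L\zeta)$ in place of $\zeta$. Lemma 4.2 applies.

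For $p>3$, extend all rows by zeros. Attach to every vertex $p-3$ new vertices of degree one, whose rows in $S$ are the last $p-3$ unit vectors and whose rows in $R$ are zero. This gives $m=p+2$ and full local rank. Solutions extend by zeros, and the first three components of the old equations are unchanged. Both properties persist.

It remains to convert this problem into one with a $2$-cover. Replace each vertex $i$ by an element $C$ consisting of

- an index with rows $s_i$ and $R_i$;
- for each edge $e$ at $i$, an index $i_e$ with rows $s_i$ and $0$;
- $p$ indices whose rows in $S$ are the unit vectors and whose rows in $R$ are zero.

Replace each edge $e=\{i,j\}$ by the element $\{i_e,j_e\}$, and call its off-diagonal entry $E_{ij}$. Every index lies in at most two elements, and the elements have bounded size.

Given the numbers $E_{ij}$, the equations on $C$ read $XS_C=V$. Here $X$ is the unknown symmetric block, and $V$ has the rows $R_i$, $-E_{ij}s_j$ and $0$ at the three kinds of index. Thus

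$$S_C^TV=s_i\rho_i^T,\qquad\rho_i=R_i-\sum_{j\ne i}E_{ij}s_j .$$

For a solution of the old problem, $\rho_i=E_{ii}s_i$, so $S_C^TV$ is symmetric. Then

$$X=VS_C^++(VS_C^+)^T-(S_C^+)^TS_C^TVS_C^+$$

is a symmetric solution. Since $\|S_C^+\|_2\le1$, property 1 persists.

Conversely, suppose that $X$ is symmetric and $\|XS_C-V\|_F=\zeta_i$. Since $S_C^TXS_C$ is symmetric,

$$\sqrt2\,\|s_i\|\operatorname{dist}(\rho_i,\mathbf Rs_i)=\|s_i\rho_i^T-\rho_is_i^T\|_F\le2\|S_C\|_F\,\zeta_i .$$

Every $s_i$ is a nonzero integer vector, so $\|S_C\|_F=O(\|s_i\|)$. A suitable $E_{ii}$ therefore satisfies the old equation for row $i$ to within $O(\zeta_i)$, and property 2 persists. Q.E.D.

Theorems 3.1–3.3, 4.3 and 4.4 prove Theorem 1.1. We close by showing that the problems of Theorem 4.3 with $m=4$ arise at the second iteration of (1.1), for a function whose Hessian is arbitrarily close to the identity.

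PROPOSITION 4.5. *Consider a consistent problem with $S=(s^1,s^2)$ in which every $S_{(i)}$ has rank two. Let $\bar E_1$ be the least-change correction for the first equation alone. For all small $\delta>0$ there are a quadratic $f$ with Hessian $H\in\mathcal S$, an initial matrix $B\in\mathcal S$ and an initial point with the following properties. Both $H$ and $B$ are $I+O(\delta)$. If the first update is the least-change update, the first two steps of* (1.1) *are $s^1$ and $\delta s^2$. At the second update, the least-change correction for these two steps is $\delta(\bar E-\bar E_1)$.*

*Proof.* The matrix $F=\bar E-\bar E_1$ has the form $E(U)$ and satisfies $Fs^1=0$. By the rank assumption, the matrix $D$ in (1.2) for the step $s^1$ is positive definite. Hence there is a matrix $X\in\mathcal S$ of least norm with $Xs^1=s^2$.

Put $H=I+\delta F$ and $B=I+\delta X$, and start at the point where the gradient is $-Bs^1$. The first step is $s^1$, and $y-Bs^1=-\delta s^2$. The first correction is therefore $-\delta X$, so $B_+=I$. The new gradient is $-\delta s^2$, and the second step is $\delta s^2$. The two secant equations for the next correction are equivalent to $ES=\delta FS$. By Lemma 2.1, their least-change solution is $\delta F$. Q.E.D.
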